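\documentclass[10pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{cond}[theorem]{Condition}
\newcommand{\std}{\varphi_{\mathrm{std}}}

\begin{document}

\title{Nearly Tight Lower Bounds for Objective-Dependent Strong Linearizations and for the Completion Time Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for linearizations of binary quadratic problems that may be
designed for a single objective, but whose relaxation must be at least as strong
as the standard one at every fractional point. For every set $E$ of products of
$n$ unconstrained binary variables, there is an objective for which each such
linearization with $s$ additional variables has $\Omega(|E|/\log^2(ns))$
constraints other than variable bounds. The argument extends to disjoint
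assignment constraints of equal size and to the quadratic assignment problem with
general costs. In both cases, no strong linearization of polynomial size improves
on the worst-case number of constraints of the compact linearization by more than
a factor $O(\log^2 n)$. We also show that the completion time polytope of $n$ jobs
can have extension complexity $\Omega(n^2/\log n)$, which is within a logarithmic
factor of the classical upper bound. The instances are explicit, and their data
are integers with $O(n\log n)$ bits.
\end{abstract}

\section{Introduction}

We consider binary quadratic programs in variables $x_i$, $i\in N=\{1,\dots,n\}$.
The products to be modeled are given by a nonempty set $E$ of unordered pairs of
distinct indices. The assignment constraints are given by sets $A_k\subseteq N$,
$k\in K$, where $K=\emptyset$ is allowed:
\begin{align}
\min\;& f(x)=\textstyle\sum_{ij\in E} b_{ij}x_ix_j \nonumber\\
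s.t.\;\;& \textstyle\sum_{i\in A_k}x_i=1 &&\mbox{for all } k\in K \label{eq:assign}\\
& x_i\in\{0,1\} &&\mbox{for all } i\in N. \nonumber
\end{align}
The standard linearization~\cite{GW} replaces each product by a variable
$y_{ij}\in[0,1]$ with
\begin{align}
y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1. \label{eq:std}
\end{align}
A long line of research aims at using fewer than these $3|E|$ constraints without
weakening the linear programming (LP) relaxation. We ask how far this can go if
every means is allowed, including a formulation designed for the coefficients
$b_{ij}$ at hand and a large number of additional variables.

\emph{Related Work.}
One way to save constraints is to exploit the equations~\eqref{eq:assign}. This is
done by the compact linearization of Liberti~\cite{Liberti}, which extends a model
of Frieze and Yadegar~\cite{FY} for the quadratic assignment problem (QAP).
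Mallach~\cite{Mallach} corrected the conditions under which it is consistent. The
result is at least as strong as the standard linearization and often has far fewer
constraints.

A second way is to exploit the objective. Glover~\cite{Glover}, and Kaufman and
Broeckx~\cite{KB} for the QAP, move the coefficients into the constraints and need
only $O(n)$ additional variables and constraints. Adams, Forrester and
Glover~\cite{AFG} and Hansen and Meyer~\cite{HM} attain the standard LP bound with
models of this size, and Punnen and Kaur~\cite{PK} preserve LP bounds under
aggregation. These guarantees concern the optimal value of the relaxation and not
its value at every fractional point. Gupte et al.~\cite{Gupte} study small convex
hull descriptions for individual bilinear functions.

Lower bounds are harder to obtain. A formulation for a single objective need not
represent the individual products. It only describes a set of dimension at most
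$n+1$, so counting dimensions gives at most a linear bound. The best bounds we know
of in this setting are of order $n\log n$, and they count all inequalities,
including variable bounds. They are due to Goemans~\cite{Goemans} for the
permutahedron, which corresponds to equal negative coefficients, and to Aprile et
al.~\cite{Aprile} for stable set polytopes of bipartite graphs.

The case $b_{ij}=-p_ip_j$ corresponds to the completion time polytope of single
machine scheduling~\cite{Queyranne}. To our knowledge, it has been open where its
worst-case extension complexity lies between $\Omega(n\log n)$ and $O(n^2)$.
Brugger~\cite{Brugger} showed that the hyperplane separation bound is trivial for
its canonical slack matrix and for that of the spanning tree polytope. For the
latter polytope, a near-cubic lower bound was announced recently~\cite{Tree}.

\emph{Contribution.}
Call a linearization \emph{strong} if its relaxation is pointwise at least as tight
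as the standard one. For $K=\emptyset$ and every set $E$, we construct an objective
for which each strong linearization with $s$ additional variables has
$\Omega(|E|/\log^2(ns))$ constraints. In particular, there is a product of two
linear forms for which $n^{2-\varepsilon}$ constraints suffice only with
$2^{\Omega(n^{\varepsilon/2})}$ variables.

The bound carries over to disjoint assignment constraints of equal size and to the
QAP with general costs. For polynomial $s$, it matches the number of equations of
the compact linearization up to a factor $O(\log^2 n)$. So in the worst case,
knowing the objective saves at most this factor. A second construction has
coefficients $-p_ip_j$ and forces $s=\Omega(|E|/\log n)$. It determines the
worst-case extension complexity of the completion time polytope up to a factor
$O(\log n)$.

The proofs start from Yannakakis' correspondence between formulations and
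nonnegative factorizations~\cite{Yannakakis}. We choose coefficients of very
different orders of magnitude, with $O(n\log n)$ bits, and follow the largest term
of a factorization. Comparing orders of magnitude in this way goes back to
Shitov's tropical lower bounds~\cite{Shitov}. The new step is to arrange the
magnitudes so that suitable valid inequalities are almost tight on entire subcubes.
A variable that is responsible for many of them then forces many bits of a binary
solution, which is unlikely if the solution is random.

\emph{Outline.}
Sect.~\ref{s:model} defines strong linearizations and turns them into
factorizations of directed cut functions. Sect.~\ref{s:bounds} proves the lower
bounds and gives their applications. Sect.~\ref{s:concl} discusses the remaining
gaps. All logarithms are to base two.

\section{Strong Linearizations of Binary Quadratic Problems}\label{s:model}

Let $P$ be the set of all $x\in[0,1]^n$ that satisfy~\eqref{eq:assign}. The
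relaxation of any linearization with $r$ additional constraints and $s$ additional
variables assigns to $x\in P$ a value
\begin{align*}
\varphi(x)=\inf\{c_0+c^Tx+d^Ty \mid Cx+Dy=e,\ \underline{y}\le y\le\overline{y},\ y\in\mathbb{R}^s\},
\end{align*}
where $C$ and $D$ have $r$ rows. Inequalities are written as equations, and their
slack variables are included in $s$. The bounds $\underline{y}$ and $\overline{y}$
may be infinite, and they are \emph{not} counted as constraints. All other data are
arbitrary real numbers, and everything may depend on $f$. For the standard
linearization, we obtain
\begin{align*}
\std(x)=\sum_{b_{ij}>0}b_{ij}\max\{0,x_i+x_j-1\}+\sum_{b_{ij}<0}b_{ij}\min\{x_i,x_j\}.
\end{align*}
We speak of a \emph{strong linearization} of $f$ if the following two conditions
hold.

\begin{cond}\label{c:valid}
For each binary $x\in P$, we have $\varphi(x)\le f(x)$.
\end{cond}
\begin{cond}\label{c:strong}
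For each $x\in P$, we have $\varphi(x)\ge\std(x)$.
\end{cond}

Condition~\ref{c:valid} holds for the relaxation of every correct model, even if
some of its additional variables are integer. Since $\std$ has a subgradient at
every point, Condition~\ref{c:strong} is equivalent to requiring that the LP bound
be at least the standard one whichever linear term is added to both objectives.

The compact linearization is strong. It multiplies the $k$th assignment constraint
by $x_j$ for all $j$ in a set $B_k$, which gives $\sum_{i\in A_k}y_{ij}=x_j$ with
$y_{ij}=y_{ji}\ge0$. The conditions of~\cite{Mallach} ensure that each created
variable $y_{ij}$ occurs in an equation with right-hand side $x_j$ and in one with
right-hand side $x_i$. This implies the first two inequalities
in~\eqref{eq:std}. The third follows from
$y_{ij}=x_j-\sum_{a\in A_k\setminus\{i\}}y_{aj}\ge x_j-(1-x_i)$.

To treat different constraint systems at once, we call a graph $G=(V,E)$ with
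$V\subseteq N$ \emph{embedded} if $V$ has a partition $V_1,\dots,V_g$ with two
properties. First, no edge joins different parts. Second, for each $\gamma$ there is
an affine map $x^\gamma:\mathbb{R}^{V_\gamma}\to\mathbb{R}^n$ that sends each
$\xi\in\{0,1\}^{V_\gamma}$ to a binary point of $P$ which equals $\xi$ on
$V_\gamma$ and vanishes on $V\setminus V_\gamma$. If $K=\emptyset$, then every graph
on $N$ is embedded with $g=1$.

All our objectives have the form
\begin{align*}
f_w(x)=-\sum_{uv\in E}w_{uv}x_ux_v
\end{align*}
with positive weights $w_{uv}$. For an orientation $\sigma$ of $G$, regarded as a
set of arcs, we define the \emph{cut function}
\begin{align*}
\delta_\sigma(\xi)=\sum_{(u,v)\in\sigma}w_{uv}\,\xi_u(1-\xi_v), \qquad \xi\in\{0,1\}^V .
\end{align*}
The following variant of Yannakakis' factorization argument keeps track of
constraints and variables separately.

\begin{lemma}\label{l:factor}
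Let $G$ be embedded, and let $f_w$ have a strong linearization with $r$ constraints
and $s$ variables. Then there are functions
$\lambda_1,\dots,\lambda_{2s}:\{0,1\}^V\to\mathbb{R}_{\ge0}$ such that at most $r$ of
them are nonzero at any point, and every cut function is a nonnegative linear
combination of them.
\end{lemma}

\begin{proof}
For $\xi\in[0,1]^V$, put $x(\xi)=\frac1g\sum_\gamma x^\gamma(\xi|_{V_\gamma})$. This is a
point of $P$ whose coordinate $v\in V$ equals $\xi_v/g$. Write $x(\xi)=x(0)+T\xi$
and $\psi(\xi)=-\sum_{uv\in E}w_{uv}\min\{\xi_u,\xi_v\}$. By
Condition~\ref{c:strong},
\begin{align}
g\,\varphi(x(\xi))\ge\psi(\xi)\qquad\mbox{for all }\xi\in[0,1]^V. \label{eq:psi}
\end{align}
Equality holds for binary $\xi$, because the convexity of $\varphi$ and
Condition~\ref{c:valid} give
$g\,\varphi(x(\xi))\le\sum_\gamma f_w(x^\gamma(\xi|_{V_\gamma}))=\psi(\xi)$.

Let $y^0$ attain $\varphi(x(0))=0$. Let the matrix $U$ have the $t$th unit vector as
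a column whenever $y^0_t<\overline{y}_t$, and its negative whenever
$y^0_t>\underline{y}_t$. Add zero columns until there are $2s$ columns. Define
\begin{align*}
\Gamma=\{(\xi,\lambda)\ge0 \mid CT\xi+DU\lambda=0\},\qquad
z(\xi,\lambda)=g\,(c^TT\xi+d^TU\lambda).
\end{align*}
If $(\xi,\lambda)\in\Gamma$ and $\varepsilon>0$ is small, then
$y^0+\varepsilon U\lambda$ is feasible for $x(\varepsilon\xi)$. As $\psi$ is
positively homogeneous, \eqref{eq:psi} yields $z(\xi,\lambda)\ge\psi(\xi)$ on
$\Gamma$.

Now fix a binary $\xi$. An optimal $y$ for $x(\xi)$ can be written as
$y^0+U\lambda$ with $\lambda\ge0$. Hence the linear program
$\min_\lambda\{z(\xi,\lambda)\mid(\xi,\lambda)\in\Gamma\}$ has value $\psi(\xi)$. It
is in standard form with $r$ equations, so it has an optimal solution
$\lambda(\xi)$ with at most $r$ nonzero entries. This defines the functions
$\lambda_m$.

For an orientation $\sigma$, the linear function
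$z(\xi,\lambda)+\sum_{(u,v)\in\sigma}w_{uv}\xi_u$ is nonnegative on $\Gamma$. By
Farkas' lemma, it coincides on $\Gamma$ with $\alpha^T\lambda+\mu^T\xi$ for some
$\alpha,\mu\ge0$. Evaluating at $(\xi,\lambda(\xi))$ gives
$\delta_\sigma(\xi)=\alpha^T\lambda(\xi)+\mu^T\xi$ for all binary $\xi$. Since
$\delta_\sigma$ vanishes at the all-ones vector, $\mu=0$.
\end{proof}

\section{Lower Bounds for a Single Objective}\label{s:bounds}

Throughout, we split $V$ into two sets $L$ and $R$ such that at least $|E|/2$ edges
join $L$ and $R$. These are the \emph{crossing} edges. If $G$ is bipartite, we let
all edges cross. We number the vertices of $L$ by $i=1,\dots,a$ and, separately,
those of $R$ by $j=1,\dots,b$. A point of $\{0,1\}^V$ is written as $(X,Y)$ with
$X\in\{0,1\}^a$ and $Y\in\{0,1\}^b$. Finally, we put
\begin{align*}
\beta=n^4,\qquad \theta=\beta^2,\qquad\mbox{so that } |E|^2<\beta \mbox{ and } |E|^2/\theta<1/\beta .
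\end{align*}

Both lower bounds rest on the following counting lemma, a variant of Kraft's
inequality.

\begin{lemma}\label{l:count}
Let a set $I(X)\subseteq\{1,\dots,a\}$ be given for each $X\in\{0,1\}^a$. Suppose
that, whenever $X\ne X'$ agree in all positions before some
$i_0\in I(X)\cap I(X')$, the first position in which they differ is not in $I(X)$.
Then a uniformly random $X$ satisfies $\Pr[\,|I(X)|\ge t\,]\le a2^{-t}$ for each
integer $t\ge1$.
\end{lemma}

\begin{proof}
Fix $i_0$ and the first $i_0-1$ bits. Let $\mathcal{A}$ be the set of all $X$ that
start with these bits and have $\min I(X)=i_0$. If $\mathcal{A}\neq\emptyset$,
generate a member of $\mathcal{A}$ bit by bit, choosing each time uniformly among
the values that can still be completed to a member. By hypothesis, on the way to
$X\in\mathcal{A}$ there is only one choice at each position in $I(X)$. If
$|I(X)|\ge t$, then $X$ is therefore generated with probability at least
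$2^{-(a-i_0+1-t)}$. So $\mathcal{A}$ has at most $2^{a-i_0+1-t}$ such members.
Summing over the $2^{i_0-1}$ initial strings and the $a$ values of $i_0$ gives at
most $a2^{a-t}$ strings.
\end{proof}

We first bound the number of constraints. The weights decrease rapidly along both
$L$ and $R$, and Lemma~\ref{l:count} is applied to each side.

\begin{theorem}\label{t:rows}
Let $G=(V,E)$ be embedded. Give each crossing edge $ij$ the weight
$w_{ij}=\theta^{a+1-i}\,\theta^{b+1-j}$ and each other edge the weight $1$. Then
every strong linearization of $f_w$ with $r$ constraints and $s$ variables
satisfies
\begin{align*}
r\;\ge\;\frac{|E|}{8\log^2(8ns)} .
\end{align*}
\end{theorem}

\begin{proof}
We may assume $r\le|E|$. Take the functions $\lambda_m$ from Lemma~\ref{l:factor}.
Let $I_m(X,Y)$ be the set of all $i\in L$ such that each $X'$ that agrees with $X$
before position $i$ satisfies
\begin{align}
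&\lambda_m(X',Y)\le\beta\,\lambda_m(X,Y), \label{eq:r1}\\
&\lambda_m(X',Y)<\lambda_m(X,Y)/\beta\qquad\mbox{if } X'_i\ne X_i. \label{eq:r2}
\end{align}
Define $J_m(X,Y)\subseteq R$ in the same way, with $X$ fixed and $Y$ varying. By
\eqref{eq:r2}, both sets are empty if $\lambda_m(X,Y)=0$.

\emph{A point at which all these sets are small.}
For fixed $m$ and $Y$, the sets $I_m(X,Y)$ satisfy the hypothesis of
Lemma~\ref{l:count}. Indeed, let $X\neq X'$ agree before
$i_0\in I_m(X,Y)\cap I_m(X',Y)$. Then \eqref{eq:r1}, applied to $X'$ and $i_0$,
gives $\lambda_m(X,Y)\le\beta\lambda_m(X',Y)$. By \eqref{eq:r2}, the first
difference of $X$ and $X'$ cannot lie in $I_m(X,Y)$. The same reasoning applies to
$J_m$.

Choose $(X,Y)$ uniformly at random and put $t=\lceil\log(8ns)\rceil$. The
probability that one of the sets $I_m(X,Y)$ or $J_m(X,Y)$ has at least $t$ elements
is at most $2s(a+b)2^{-t}\le1/4$.

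Call a crossing edge $ij$ \emph{split} if $X_i\ne Y_j$. This has probability $1/2$.
Markov's inequality, applied to the crossing edges that are not split, shows that
with probability at least $1/3$, at least a quarter of the crossing edges are
split. We can thus fix a point $\xi=(X,Y)$ with at least $|E|/8$ split edges at
which all sets $I_m(\xi)$ and $J_m(\xi)$ have fewer than $\log(8ns)$ elements.

\emph{Each split edge lies in $I_m(\xi)\times J_m(\xi)$ for some $m$.}
Let $ij$ be split. Call the vertices $i'<i$ of $L$ and $j'<j$ of $R$ \emph{frozen}.
We define an orientation $\sigma$ as follows. For each edge with a frozen end, pick
one such end $v$. Direct the edge towards $v$ if $\xi_v=1$ and away from $v$ if
$\xi_v=0$. Direct $ij$ from its end with value $1$ to its end with value $0$. Direct
the remaining edges arbitrarily. Each of them has weight at most $w_{ij}/\theta$.

Let $\xi'$ agree with $\xi$ on the frozen vertices. Edges with a frozen end
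contribute nothing to $\delta_\sigma(\xi')$. The edge $ij$ contributes if and only if
$\xi'$ agrees with $\xi$ at both $i$ and $j$. Hence
\begin{align*}
&\delta_\sigma(\xi)\ge w_{ij},\qquad \delta_\sigma(\xi')\le|E|\,w_{ij},\\
&\delta_\sigma(\xi')\le|E|\,w_{ij}/\theta\qquad\mbox{if $\xi'$ differs from $\xi$ at $i$ or at $j$.}
\end{align*}
Write $\delta_\sigma=\sum_m\alpha_m\lambda_m$ with $\alpha\ge0$. At most $r\le|E|$
terms are nonzero at $\xi$, so there is an $m$ with
$\alpha_m\lambda_m(\xi)\ge w_{ij}/|E|$. Since
$\alpha_m\lambda_m(\xi')\le\delta_\sigma(\xi')$, the ratio
$\lambda_m(\xi')/\lambda_m(\xi)$ is at most $|E|^2<\beta$. It is at most
$|E|^2/\theta<1/\beta$ if $\xi'$ differs from $\xi$ at $i$ or at $j$. This shows
$i\in I_m(\xi)$ and $j\in J_m(\xi)$.

At most $r$ of the sets $I_m(\xi)\times J_m(\xi)$ are nonempty, and they cover all
split edges. Therefore $r\log^2(8ns)\ge|E|/8$.
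\end{proof}

For instance, let $K=\emptyset$ and $n=2a$. After renumbering, the complete bipartite
graph with sides of size $a$ gives the objective
\begin{align*}
f(x)=-\Big(\sum_{i=1}^{a}n^{8i}x_i\Big)\Big(\sum_{j=1}^{a}n^{8j}x_{a+j}\Big).
\end{align*}
A strong linearization of this single product of two linear forms with
$O(n^{2-\varepsilon})$ constraints needs $2^{\Omega(n^{\varepsilon/2})}$ variables. We
now compare the bound with the compact linearization.

\begin{corollary}\label{c:compact}
(a) Let the sets $A_k$ partition $N$ into sets of size $q\ge2$, and let $H$ be a
nonempty set of pairs of distinct constraints. Consider the objectives whose
products join $A_k$ and $A_l$ only for $kl\in H$. Each of them has a compact
linearization with $2q|H|$ equations. For one of them, every strong linearization
with $s$ variables has at least $(q-1)|H|/(8\log^2(8ns))$ constraints.

(b) Each QAP of order $q\ge4$ with general costs has a compact linearization with
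at most $2q^3$ equations. For one of them, every strong linearization with $s$
variables has $\Omega(q^3/\log^2(qs))$ constraints.
\end{corollary}

\begin{proof}
(a) For the upper bound, take $B_k=\bigcup_{kl\in H}A_l$. For the lower bound, write
$A_k=\{(k,\gamma)\mid 0\le\gamma<q\}$. For $\gamma=1,\dots,q-1$, let
$V_\gamma=\{(k,\gamma)\mid k\in K\}$, and join $(k,\gamma)$ and $(l,\gamma)$ whenever
$kl\in H$. Let $x^\gamma(\xi)$ have the entry $\xi_{(k,\gamma)}$ at $(k,\gamma)$, the
entry $1-\xi_{(k,\gamma)}$ at $(k,0)$, and zeros elsewhere. This embeds a graph with
$(q-1)|H|$ edges, and Theorem~\ref{t:rows} applies.

(b) Here $x$ is a $q\times q$ permutation matrix. For the upper bound, take $B_k=N$
for all $2q$ constraints. For the lower bound, let $g=\lfloor q/2\rfloor$. Divide the
first $2g$ rows and columns into $2\times2$ blocks indexed by
$\mathbb{Z}_g\times\mathbb{Z}_g$. For $\gamma\in\mathbb{Z}_g$, let $V_\gamma$ consist
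of the upper left positions of the blocks $(k,k+\gamma)$, and join any two of its
elements. In the block of $v\in V_\gamma$, let $x^\gamma(\xi)$ have $\xi_v$ on the
diagonal and $1-\xi_v$ off the diagonal. All other entries are zero, except for a
one at $(q,q)$ if $q$ is odd. This embeds a graph with $g\binom g2=\Omega(q^3)$
edges.
\end{proof}

We turn to the number of variables. Here one logarithm can be saved, and all weights
can be taken as products $p_up_v$, including those of the edges that do not cross.
A linear order of $V$ defines an orientation by directing each edge from its later
end to its earlier end. Only these orientations are needed.

\begin{lemma}\label{l:size}
Let $G=(V,E)$ be a graph with at most $n$ vertices. Put $p_i=\theta^{a+1-i}$ for
$i\in L$, $p_j=\theta^{2a}$ for $j\in R$, and $w_{uv}=p_up_v$ for all $uv\in E$.
Suppose that the cut functions of all linear orders are nonnegative linear
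combinations of nonnegative functions $\lambda_1,\dots,\lambda_M$. Then
$M\ge|E|/(4\log(4n))$.
\end{lemma}

\begin{proof}
We may assume $M\le|E|$. For $h\in\{0,\dots,b\}$, let $(X,h)$ denote the point
$(X,Y)$ with $Y_j=1$ exactly for $j\le h$. We say that $m$ \emph{serves} a triple
$(X,i,h)$ if $X_i=1$ and, for each $X'$ that agrees with $X$ before position $i$ and
each $h'$,
\begin{align}
&\lambda_m(X',h')\le\beta\,\lambda_m(X,h), \label{eq:s1}\\
&\lambda_m(X',h')<\lambda_m(X,h)/\beta &&\mbox{if } X'_i=1 \mbox{ and } h'>h, \label{eq:s2}\\
&\lambda_m(X',h')<\lambda_m(X,h)/\beta &&\mbox{if } X'_i=0 \mbox{ and } h'\le h. \label{eq:s3}
\end{align}

\emph{If $ij$ is a crossing edge and $X_i=1$, then $(X,i,j-1)$ is served.}
Put $h=j-1$ and $W=w_{ij}$. Let the order $\sigma$ list first the vertices $i'<i$ of
$L$ with $X_{i'}=1$, then the vertices $1,\dots,j$ of $R$, then $i$, then the vertices
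$j+1,\dots,b$ of $R$, and finally the rest of $L$.

Let $X'$ agree with $X$ before position $i$, and consider $\delta_\sigma(X',h')$. The
edges within $R$ and the crossing edges at vertices $i'<i$ contribute nothing. The
edges within $L$ and the crossing edges at vertices $i'>i$ have weight at most
$W/\theta$. A crossing edge $ij'$ has weight $W$. It contributes if and only if
either $X'_i=1$ and $h'<j'\le j$, or $X'_i=0$ and $j<j'\le h'$.

Consequently, $\delta_\sigma(X,h)\ge W$ and $\delta_\sigma(X',h')\le|E|W$. In the
cases of \eqref{eq:s2} and~\eqref{eq:s3}, we even have
$\delta_\sigma(X',h')\le|E|W/\theta$. In a representation
$\delta_\sigma=\sum_m\alpha_m\lambda_m$, some term is at least $W/|E|$ at $(X,h)$.
Comparing the values of this term as in the proof of Theorem~\ref{t:rows} gives
\eqref{eq:s1}--\eqref{eq:s3}.

\emph{Each $m$ serves few triples.}
Fix $m$. Suppose that it serves $(X,i,h)$ and $(X',i',h')$, where $X$ and $X'$ agree
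up to and including position $\max\{i,i'\}$. Then $h=h'$. Indeed, if $h'>h$, then
\eqref{eq:s2} for the first triple contradicts \eqref{eq:s1} for the second, and the
case $h>h'$ is symmetric. In particular, all served triples with the same $X$ have
the same last entry $h(X)$. Let $I_m(X)$ be the set of their middle entries.

We check the hypothesis of Lemma~\ref{l:count}. Let $X\ne X'$ agree before
$i_0\in I_m(X)\cap I_m(X')$. Both have a one at $i_0$, so $h(X)=h(X')=:h$.
Inequality~\eqref{eq:s1} for $(X',i_0,h)$ gives
$\lambda_m(X,h)\le\beta\lambda_m(X',h)$. If the first difference $i$ of $X$ and $X'$
were in $I_m(X)$, this would contradict \eqref{eq:s3} for $(X,i,h)$. Hence, for a
uniformly random $X$,
\begin{align*}
\mathbb{E}\,|I_m(X)|\;\le\;\sum_{t\ge1}\min\{1,n2^{-t}\}\;\le\;\log n+2\;=\;\log(4n).
\end{align*}

By the first part, $\sum_m|I_m(X)|$ is at least the number of crossing edges $ij$
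with $X_i=1$. The expectation of this number is at least $|E|/4$. So
$M\log(4n)\ge|E|/4$.
\end{proof}

Together with Lemma~\ref{l:factor}, this gives the following bound.

\begin{theorem}\label{t:size}
Let $G=(V,E)$ be embedded, and let $w$ be as in Lemma~\ref{l:size}. Then every
strong linearization of $f_w$ has at least $|E|/(8\log(4n))$ additional variables,
slack variables included.
\end{theorem}

Lemma~\ref{l:size} also applies to scheduling. Let $n$ jobs with processing times
$p_u>0$ be run on one machine without idle time. In the order $\sigma$, job $u$ is
completed at time $\tau^\sigma_u=p_u+\sum_{v\text{ before }u}p_v$. The
\emph{completion time polytope} is the convex hull of the vectors $\tau^\sigma$. Its
\emph{extension complexity} is the least number of inequalities in a linear system
whose solution set has this polytope as an affine image. As observed by Wolsey
(see~\cite{Brugger}), the polytope is an affine image of a cube of dimension
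$\binom n2$. So $n(n-1)$ inequalities always suffice.

We use Yannakakis' theorem~\cite{Yannakakis} in the following form
(see~\cite{FMPTW}). If a polytope of positive dimension has extension complexity
$M$, then every matrix formed by the slacks of valid inequalities at points of the
polytope is a sum of $M$ nonnegative matrices of rank at most one.

\begin{theorem}\label{t:ct}
For each $n\ge2$, there are positive integer processing times with $O(n\log n)$ bits
whose completion time polytope has extension complexity at least
$n(n-1)/(8\log(4n))$.
\end{theorem}

\begin{proof}
Let $G$ be the complete graph on the jobs, and take $p$ from Lemma~\ref{l:size}. For
each order $\sigma$ and each $\xi\in\{0,1\}^V$,
\begin{align*}
\sum_u\xi_up_u\tau^\sigma_u-\sum_u\xi_up_u^2-\sum_{uv\in E}\xi_u\xi_vp_up_v
\;=\sum_{v\text{ before }u}p_up_v\,\xi_u(1-\xi_v)\;=\;\delta_\sigma(\xi)\;\ge\;0 .
\end{align*}
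Thus each $\xi$ defines a valid inequality, namely that of~\cite{Queyranne}, whose
slack at $\tau^\sigma$ is $\delta_\sigma(\xi)$. If the extension complexity is $M$,
we obtain $\delta_\sigma(\xi)=\sum_{m=1}^M\alpha_m(\sigma)\lambda_m(\xi)$ with
nonnegative factors. Lemma~\ref{l:size} with $|E|=\binom n2$ completes the proof.
\end{proof}

\section{Conclusion and Final Remarks}\label{s:concl}

Objective-dependent linearizations of linear size can reproduce the standard LP
bound, but in general they cannot match the standard relaxation at every point.
Among strong linearizations of polynomial size, the worst-case number of constraints
is now determined up to a factor $O(\log^2n)$ in three settings. Without side
constraints, the standard linearization is optimal within this factor for every set
of products. The same holds for the compact linearization with disjoint assignment
constraints of equal size, and for the QAP with general costs.

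A logarithmic loss in Theorem~\ref{t:rows} is unavoidable. For $1\le t\le n/2$, split
$N$ into $\lceil n/t\rceil$ groups of at most $t$ variables. For each pair of groups,
introduce a probability distribution on the joint binary values with marginals $x$,
and read each product from one such distribution. This is a strong linearization
with $O(n^2/t)$ constraints and at most $n^24^t$ variables. We do not know whether
the square of the logarithm is needed, or whether the logarithm in
Theorem~\ref{t:ct} can be removed.

Our proofs rely on exponentially large coefficients and on exact domination. They
give no comparable bound for polynomially bounded coefficients or for approximate
domination. They also leave open whether the $q^2|H|$ variables of the compact
linearization in Corollary~\ref{c:compact}(a) are needed when $q$ is large.

\end{document}
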